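\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\title{Limits of Likelihood Maximization for Bivariate Current Status Data with Competing Risks under Cause-specific Gamma Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Ghosh, Dewanji and Das (2024) proposed shared cause-specific and correlated cause-specific Gamma frailty models for bivariate current status data, and reported numerical difficulties that grow with the number $L$ of causes. We prove two lower bounds on the difficulty of fitting these models. First, when $L$ is part of the input, it is NP-hard in the worst case to compute the maximized log-likelihood of $n$ pairs to within $cn$, for an absolute constant $c>0$. This holds for both models, with Exponential type, Weibull type or unrestricted baseline hazards, even if all pairs are monitored at one fixed time. Second, consider the correctly specified correlated cause-specific model with Exponential type hazards. For every $L\ge2$ and every monitoring distribution having a density and a finite logarithmic moment, we construct a true parameter value for which the likelihood has at least $2^{L-1}$ local maxima, almost surely for all large $n$. The model is identifiable, yet every way of declaring $L-1$ of the frailty correlations close to zero or close to one occurs at one of these maxima. The construction uses rare causes with large frailty variances.

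\section{Introduction}

In bivariate current status data with competing risks, each of two related individuals is examined once. The examination shows whether the individual has already failed and, if so, from which of $L$ causes. The time of failure is never seen. Association within a pair is often described by frailty variables that multiply the hazards. The correlated Gamma frailty model is due to Yashin et al.\ (1995), and Hens et al.\ (2009) studied it, together with the shared model, for current status data. Gorfine and Hsu (2011) used cause-specific frailties for clustered competing risks data.

Ghosh, Dewanji and Das (2024) brought these settings together. To the shared and correlated Gamma frailty models they added two models in which the causes have independent frailties of their own. They proved identifiability of all four over a parametric class of baseline hazards, stated the asymptotic properties of the maximum likelihood estimator (MLE), and compared the models by AIC. Their main obstacle was computation. Convergence problems prevented a simulation study of the correlated cause-specific model, and their data analysis needed hand-picked initial values. They observed that the trouble increases with $L$, and suggested that large samples are needed to overcome it.

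It is natural to ask whether a better algorithm, or a large enough sample, would always remove this obstacle. We show that the answer is negative in both cases. For either cause-specific model, approximating the maximized log-likelihood is NP-hard when $L$ is unbounded and the data set is arbitrary, even if a small constant error is allowed per observation. Hence the same is true of AIC. This covers all four combinations of a cause-specific model and a baseline hazard that were fitted in that paper. The data in our proof form a single contingency table, on which the other four fitted combinations have closed form solutions. Next, for the correlated cause-specific model, we construct true parameter values for which exponentially many spurious local maxima persist as $n\to\infty$. This can be done for any monitoring distribution with a density and a finite logarithmic moment, including the Exponential one used in their simulations.

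Both results rest on one feature of the data. When the two individuals have failed from different causes, the observation carries information on the order of failure times that were never observed. This ties the parameters of different causes together, although their frailties are independent.

Maximum likelihood estimation is known to be NP-hard for phylogenetic trees (Roch, 2006), Gaussian mixtures (Tosh and Dasgupta, 2018) and determinantal point processes (Grigorescu et al., 2022). Jin et al.\ (2016) found spurious local maxima of the population likelihood for Gaussian mixtures. We do not know of an earlier result of either kind for frailty models. Our first reduction adapts the reduction of Karp (1972) from vertex cover to feedback arc set.

Section 2 describes the models and proves two inequalities. Section 3 proves the hardness result, and Section 4 constructs the local maxima. Section 5 gives a lower bound on AIC for the hearing loss data of Ghosh et al.\ (2024). Section 6 has some concluding remarks.

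\section{The Models and the Likelihood}

Given the frailties, the $k$th individual has hazard $Z_j^{(k)}h^{(k)}_{0j}(t)$ for cause $j$, for $j=1,\dots,L$ and $k=1,2$. The cumulative baseline hazards $H^{(k)}_{0j}(t)$ are finite for all $t$. The hazards are of \emph{Weibull type} if $H^{(k)}_{0j}(t)=(\alpha_j^{(k)}t)^{\gamma_j^{(k)}}$. They have \emph{common shape} if $\gamma_j^{(k)}$ does not depend on $j$, and they are of \emph{Exponential type} if all shapes equal 1.

In the \emph{correlated cause-specific} model,
$$Z_j^{(k)}=(Y_{0j}+Y_{kj})/\mu_{kj},\qquad \mu_{kj}=\kappa_{0j}+\kappa_{kj},$$
where the $Y_{ij}$ are independent Gamma variables with shapes $\kappa_{ij}>0$ and unit scale. The frailty variances are $\sigma_{kj}^2=1/\mu_{kj}$, and the frailty correlations are $\rho_j=\kappa_{0j}/\sqrt{\mu_{1j}\mu_{2j}}$. The \emph{shared cause-specific} model has $\kappa_{1j}=\kappa_{2j}=0$ and $Y_{1j}=Y_{2j}=0$. In the ordinary \emph{correlated} and \emph{shared} models, a single such pair of frailties serves all causes.

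The monitoring times $X=(X_1,X_2)$ are independent of the failure process. We write $J_k$ for the cause recorded at time $X_k$, with $J_k=0$ if there has been no failure, and put $p_{ij}(x;\eta)=P(J_1=i,J_2=j\mid X=x)$, where $\eta$ collects all parameters. The log-likelihood of $n$ pairs and its maximized value are
$$\ell(\eta)=\sum_{r=1}^n\log p_{j_{r1}j_{r2}}(x_r;\eta),\qquad \hat\ell=\sup_\eta\ell(\eta).$$
We call the data a \emph{single table} if all monitoring times equal 1. Then $\ell=\sum_{i,j}n_{ij}\log p_{ij}$, where the $n_{ij}$ are the cell counts. For a single table, Weibull type hazards with common shape give the same set of cell probabilities as Exponential type hazards, by the time changes $t\mapsto t^{\gamma^{(k)}}$.

In the cause-specific models, the two failure times can be written as $\min_jU_j$ and $\min_jV_j$, and the causes are the minimizing indices. The latent pairs $(U_j,V_j)\in(0,\infty]^2$ are independent, with survival functions
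\begin{equation}\label{surv}
S_j(u,v)=(1+y_1+y_2)^{-\kappa_{0j}}(1+y_1)^{-\kappa_{1j}}(1+y_2)^{-\kappa_{2j}},
\end{equation}
where $y_1=\sigma_{1j}^2H^{(1)}_{0j}(u)$ and $y_2=\sigma_{2j}^2H^{(2)}_{0j}(v)$.

\subsection{Two cases in which the causes separate}

Suppose that the failure times are observed exactly or right censored. In a cause-specific model, a pair then contributes a product over $j$ whose $j$th factor is one of $S_j$, $-\partial_uS_j$, $-\partial_vS_j$ and $\partial_u\partial_vS_j$. If no parameter is common to two causes, the causes can be fitted one at a time, as in the univariate case (Prentice et al., 1978).

Next, take current status data and the ordinary shared or correlated model, with hazards of Exponential type or of Weibull type with common shape. The two causes of failure are then independent of each other and of the failure times. So $\ell$ is the sum of two multinomial log-likelihoods and a log-likelihood with $L=1$, in separate parameters. For a single table, the last term concerns a $2\times2$ table. By (\ref{surv}), its odds ratio is at least 1 under the model. With fixed margins, the shared model runs from independence to the upper Fr\'echet bound as $\sigma$ goes from $0$ to $\infty$, and it is a limit of correlated models. Since the log-likelihood is concave in the log-linear parameters, the supremum is given by the saturated fit if the observed odds ratio is at least 1, and by the independence fit otherwise. Thus $\hat\ell$ has a closed form for every $L$.

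\subsection{Discordant causes and the order of latent times}

Consider either cause-specific model, with arbitrary baseline hazards. Put
$$f_j=P(U_j\le1),\qquad g_j=P(V_j\le1),\qquad d_j=P(U_j\le1,V_j\le1),$$
and assume $d_j>0$. Let $U_j^*$ have the law of $U_j$ given $U_j\le1$, and let $V_j^*$ have the law of $V_j$ given $V_j\le1$. The starred variables are taken independent of each other and of everything else. For $i\ne j$, define
$$\pi^{(1)}_{ij}=P(U_i^*<U_j^*),\qquad \pi^{(2)}_{ij}=P(V_i^*<V_j^*),$$
$$\omega_{ij}=P(V_i<V_j\ \text{or}\ U_j<U_i\mid U_i\le1,\,V_j\le1).$$
The event in $\omega_{ij}$ prevents the cell $(i,j)$ from being observed. Note that $\pi^{(k)}_{ij}+\pi^{(k)}_{ji}=1$.

\begin{lemma}\label{order}
For $i\neq j$,
$$\max\Big\{\frac{d_i}{f_i}\pi^{(2)}_{ij},\ \frac{d_j}{g_j}\pi^{(1)}_{ji}\Big\}\le\omega_{ij}\le
\frac{\min\{d_i,\,g_i\pi^{(2)}_{ij}\}}{f_i}+\frac{\min\{d_j,\,f_j\pi^{(1)}_{ji}\}}{g_j}.$$
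\end{lemma}

\begin{proof}
The conditional probability of $V_i<V_j$ is $P(U_i\le1,V_i<V_j^*)/f_i$. The numerator is at most $d_i$, and also at most $P(V_i<V_j^*)=g_i\pi^{(2)}_{ij}$. For the lower bound, differentiate (\ref{surv}) in $y_2$ to get
$$P(U_i>1\mid V_i=v)=(1+y_1)^{-\kappa_{1i}}\,r^{\kappa_{0i}}\,\frac{\kappa_{0i}r+\kappa_{2i}}{\mu_{2i}},\qquad r=\frac{1+y_2}{1+y_1+y_2}.$$
This is non-decreasing in $v$, which is positive regression dependence in the sense of Lehmann (1966). Hence $P(U_i\le1,V_i\le v)\ge d_iP(V_i^*\le v)$ for $v\le1$, and the numerator is at least $d_i\pi^{(2)}_{ij}$. The event $U_j<U_i$ is treated in the same way. The probability of the union lies between the maximum and the sum of the two probabilities.
\end{proof}

For Weibull type hazards, put
$$\beta_{kj}=\log\{1+\sigma_{kj}^2H^{(k)}_{0j}(1)\},\qquad \psi_{kj}=\frac{\beta_{kj}}{\gamma_j^{(k)}(1-e^{-\beta_{kj}})}.$$
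A large value of $\psi_{kj}$ means that cause $j$ tends to act early, if it acts before time 1.

\begin{lemma}\label{scale}
Suppose that the hazards are of Weibull type and $f_i,f_j,g_i,g_j\le1/2$. Then
$$\frac1{24}\min\Big\{1,\frac{\psi_{ki}}{\psi_{kj}}\Big\}\le\pi^{(k)}_{ij}\le4\,\frac{\psi_{ki}}{\psi_{kj}},\qquad k=1,2.$$
\end{lemma}

\begin{proof}
Take $k=2$ and drop the indices. We have $P(V>v)=e^{-\mu\beta F(v)}$, where
$$F(v)=\beta^{-1}\log\{1+(e^\beta-1)v^\gamma\}$$
is a distribution function on $[0,1]$. Since $P(V>v)\in[1/2,1]$ there, the density of $V^*$ lies between $F'/2$ and $2F'$. So replacing the laws of $V_i^*$ and $V_j^*$ by $F_i$ and $F_j$ changes $\pi^{(2)}_{ij}$ by a factor of at most 4.

The function $vF'(v)$ increases, the function $vF'(v)/F(v)$ decreases, and both equal $1/\psi$ at $v=1$. Therefore, if $e^{-W}$ has law $F$,
$$1-e^{-w/\psi}\le P(W\le w)\le w/\psi .$$
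In particular, $\E W\le\psi$ and $P(W\ge\psi/2)\ge1/2$. It follows that $P(W_j<W_i)$ is at most $\psi_i/\psi_j$ and at least $\frac12(1-e^{-\psi_i/(2\psi_j)})\ge\frac16\min\{1,\psi_i/\psi_j\}$.
\end{proof}

\section{Hardness of Maximum Likelihood Estimation}

In the following theorem, the input consists of $L$ and the list of the $n$ observations. A family of hazards is said to contain a type if, for every $L$, it contains all $2L$-tuples of hazards of that type.

\begin{theorem}\label{hard}
There is a constant $c>0$ such that it is NP-hard to compute, from a single table of $n$ pairs, a number within $cn$ of $\hat\ell$. This holds in each of the following cases.
\begin{enumerate}
\item[(a)] The correlated cause-specific model, with any family of hazards containing the Exponential type.
\item[(b)] The shared cause-specific model, with any family of hazards containing the Weibull type with unrestricted shapes.
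\item[(c)] The shared cause-specific model, with hazards of Exponential type or of Weibull type with common shape.
\end{enumerate}
\end{theorem}

Cases (a) and (b) include completely unspecified baseline hazards. In case (c), it suffices to treat the Exponential type, as noted in Section 2.

A vertex cover of a graph is a set of vertices meeting every edge. We use the following known result (Alimonti and Kann, 2000; see Chleb\'{\i}k and Chleb\'{\i}kov\'a, 2006, for explicit constants). \emph{There is $\xi_0\in(0,1)$ such that, for graphs with $m$ vertices and maximum degree three, it is NP-hard to compute the size $\tau$ of a smallest vertex cover to within $\xi_0m$.} We shall turn such a graph into a table from whose $\hat\ell$ one can read off $\tau$ approximately. Fix $\xi=\xi_0/5$. We take a large integer $M$, depending only on $\xi$, and then a large integer $N_0\ge8M^3$, depending only on $M$.

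\subsection{The tables}

\begin{definition}
A network consists of $L$ causes, a pair $(\bar f_j,\bar g_j)$ of positive integer targets for each cause, and integer weights $w_{ij}\ge0$ for $i\ne j$. We call $i\to j$ an arc if $w_{ij}>0$. With $K=M^4$ and $N=N_0L$, the table of the network is
$$n_{00}=KN,\quad n_{j0}=K(\bar f_j-1),\quad n_{0j}=K(\bar g_j-1),\quad n_{jj}=K,\quad n_{ij}=w_{ij}.$$
\end{definition}

For cases (a) and (b), we use \emph{Network I}. Each vertex $v$ has two causes $\ca_v$ and $\cb_v$, both with targets $(M,M^3)$, and an arc $\ca_v\to\cb_v$ of weight 1. Each ordered pair $(u,v)$ of adjacent vertices gives an arc $\cb_u\to\ca_v$ of weight $M$.

For case (c), we use \emph{Network II}. Each vertex $v$ has six causes $\ca_{v,1},\dots,\ca_{v,5},\cb_v$ with targets $(1,M^2)$, and a cause $\cc_v$ with targets $(M^2,1)$. The arcs $\cc_v\to\ca_{v,5}$ and $\cc_v\to\cb_v$ have weight $M$. The arcs of weight 1 are $\ca_{v,r}\to\ca_{v,r+1}$ for $r=1,\dots,4$, and $\cb_u\to\ca_{v,1}$ for each ordered pair of adjacent vertices.

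In both networks, $L\le7m$ and the arcs at any cause have total weight at most $4M$. Also $n\le C_0m$, where $C_0$ depends only on $M$ and $N_0$.

Let $D(a,b)=a\log(a/b)-a+b$, with $0\log0=0$. This function is homogeneous of degree one and subadditive, and $D(a,b)\ge(\sqrt a-\sqrt b)^2$. Since $n_{jj}>0$, we need only consider parameter values with all $d_j>0$. Define
$$\Delta_j=D\big(\bar f_j-1,N(f_j-d_j)\big)+D\big(\bar g_j-1,N(g_j-d_j)\big)+D(1,Nd_j).$$
The properties of $D$ give
\begin{equation}\label{pin}
\max\Big\{\big|\sqrt{Nf_j}-\sqrt{\bar f_j}\big|,\ \big|\sqrt{Ng_j}-\sqrt{\bar g_j}\big|,\ \big|\sqrt{Nd_j}-1\big|\Big\}\le\sqrt{\Delta_j}.
\end{equation}
With $\varphi(a)=a\log(a/N)-a$, put
\begin{align*}
\ell_0&=K\sum_j\{\varphi(\bar f_j-1)+\varphi(\bar g_j-1)+\varphi(1)\}+\sum_{i\ne j}w_{ij}\log(\bar f_i\bar g_j/N^2),\\
\tilde\ell&=\ell_0-K\sum_j\Delta_j+\sum_{i\ne j}w_{ij}\Big\{\log\frac{Nf_i}{\bar f_i}+\log\frac{Ng_j}{\bar g_j}+\log(1-\omega_{ij})\Big\}.
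\end{align*}
The number $\ell_0$ is free of the parameters.

\begin{lemma}\label{approx}
Let $\bar e=\sum_j(f_j+g_j-d_j)$. For every parameter value,
\begin{equation}\label{upper}
\ell\le\ell_0+\frac{32L}{M^2}-\mathcal E,\qquad\text{where}\quad \mathcal E=\frac K2\sum_j\Delta_j+\sum_{i\ne j}w_{ij}\omega_{ij}.
\end{equation}
If $\bar e\le1/2$, then also
\begin{equation}\label{lower}
\ell\ge\tilde\ell-KN\bar e^{\,2}-2(n-n_{00})\bar e .
\end{equation}
\end{lemma}

\begin{proof}
The latent representation gives $p_{00}\le\exp(-\bar e)$ and
$$p_{j0}\le f_j-d_j,\qquad p_{0j}\le g_j-d_j,\qquad p_{jj}\le d_j,\qquad p_{ij}\le f_ig_j(1-\omega_{ij}).$$
Substituting these bounds in $\ell$ yields exactly $\tilde\ell$. By (\ref{pin}) and $\log x\le2(\sqrt x-1)$, both $\log(Nf_j/\bar f_j)$ and $\log(Ng_j/\bar g_j)$ are at most $2\sqrt{\Delta_j}$. Their total contribution to $\tilde\ell$ is thus at most $8M\sqrt{\Delta_j}\le K\Delta_j/2+32M^2/K$. Since $\log(1-\omega)\le-\omega$, this proves (\ref{upper}).

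Each of the four displayed bounds is the probability of an event involving only the causes named in the cell. The cell is observed if that event occurs and all latent times of the other causes exceed 1. So each bound, multiplied by $1-\bar e$, is a lower bound. Also $p_{00}\ge1-\bar e$. Now (\ref{lower}) follows from $\log(1-\bar e)\ge-\bar e-\bar e^{\,2}\ge-2\bar e$.
\end{proof}

\subsection{From parameter values to vertex covers}

Write $\mathcal E=\sum_v\mathcal E_v$, where $\mathcal E_v$ collects the terms belonging to the causes of $v$ and to the arcs ending at these causes.

\begin{lemma}\label{sound}
If $M$ is large enough, then in each of the three cases and for every parameter value, the set $\{v:\mathcal E_v\ge(1-2\xi)/M\}$ is a vertex cover. Consequently,
$$\hat\ell\le\ell_0-(1-2\xi)\tau/M+224\,m/M^2 .$$
\end{lemma}

\begin{proof}
Suppose that two adjacent vertices $u$ and $v$ both lie outside the set. Each of their causes has $\Delta_j\le2M^{-5}$. By (\ref{pin}), for large $M$,
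\begin{equation}\label{close}
\frac{Nf_j}{\bar f_j},\ \frac{Ng_j}{\bar g_j}\in\Big[\frac12,2\Big],\qquad
\frac{d_j}{f_j}\ge\frac{1-\xi}{\bar f_j},\qquad \frac{d_j}{g_j}\ge\frac{1-\xi}{\bar g_j}.
\end{equation}
In particular, $f_j,g_j\le1/2$. Every arc between these causes has $w_{ij}\omega_{ij}\le(1-2\xi)/M\le(1-\xi)^2/M$. So Lemma \ref{order} gives
\begin{equation}\label{arc}
\pi^{(2)}_{ij}\le\frac{(1-\xi)\bar f_i}{Mw_{ij}},\qquad \pi^{(1)}_{ji}\le\frac{(1-\xi)\bar g_j}{Mw_{ij}}.
\end{equation}

\emph{Network I.} By (\ref{arc}), the independent events $V^*_{\cb_u}<V^*_{\ca_u}$ and $V^*_{\cb_v}<V^*_{\ca_v}$ have probability at least $\xi$ each. If both occur, then $V^*_{\cb_u}<V^*_{\ca_v}$ or $V^*_{\cb_v}<V^*_{\ca_u}$. By (\ref{arc}) again, each of these two events has probability at most $1/M$. Hence $\xi^2\le2/M$, which is false for large $M$.

\emph{Network II.} Write $\psi_k(j)$ for $\psi_{kj}$. The frailty is shared, so $\beta_{1j}/\beta_{2j}=\log(1-f_j)/\log(1-g_j)$. By (\ref{close}), this ratio and its reciprocal are at most $8M^2$. The function $\beta/(1-e^{-\beta})$ increases, while its ratio to $\beta$ decreases. So $\psi_1(j)/\psi_2(j)$ and its reciprocal are also at most $8M^2$.

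On the two arcs leaving $\cc_v$, inequality (\ref{arc}) gives $\pi^{(2)}_{\cb_v\cc_v}\ge\xi$ and $\pi^{(1)}_{\cc_v\ca_{v,5}}\ge\xi$. By Lemma \ref{scale}, $\psi_2(\cb_v)\ge\xi\psi_2(\cc_v)/4$ and $\psi_1(\cc_v)\ge\xi\psi_1(\ca_{v,5})/4$. Combining these facts,
$$\psi_2(\cb_v)\ge(\xi/32)^2M^{-4}\,\psi_2(\ca_{v,5}).$$
On an arc $i\to j$ of weight 1, inequality (\ref{arc}) gives $\pi^{(2)}_{ij}\le1/M$. For $M>24$, Lemma \ref{scale} then gives $\psi_2(j)\ge M\psi_2(i)/24$. Five such arcs lead from $\cb_u$ to $\ca_{v,5}$. Therefore, for large $M$,
$$\psi_2(\cb_v)\ge(\xi/32)^2\,24^{-5}M\,\psi_2(\cb_u)>\psi_2(\cb_u).$$
The same holds with $u$ and $v$ interchanged, which is a contradiction.

The bound on $\hat\ell$ now follows from (\ref{upper}) and $L\le7m$.
\end{proof}

\subsection{From vertex covers to parameter values}

\begin{lemma}\label{complete}
There is an absolute constant $C$ such that, if $M$ is large and $N_0$ is large enough in terms of $M$, then in each of the three cases
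$$\hat\ell\ge\ell_0-\tau/M-Cm/M^2 .$$
\end{lemma}

\begin{proof}
Let $\mathcal C$ be a vertex cover of size $\tau$. We give each cause a level in $\{0,\dots,10\}$. Its parameters will depend only on its level, its targets, $M$, $N$ and an auxiliary number $s$. All limits below are taken as $N\to\infty$ and then $s\to\infty$. Only boundedly many kinds of causes occur, so the convergence is uniform over graphs.

Drop the index $j$, and let $\kappa_i=k_i/N$ with $k_0,k_1,k_2,\beta_1,\beta_2$ free of $N$. By (\ref{surv}), as $N\to\infty$,
$$Nf\to(k_0+k_1)\beta_1,\qquad Ng\to(k_0+k_2)\beta_2,\qquad Nd\to k_0\,\phi(\beta_1,\beta_2),$$
where $\phi(\beta_1,\beta_2)=\beta_1+\beta_2-\log(e^{\beta_1}+e^{\beta_2}-1)$. The function $\phi$ differs from $\min(\beta_1,\beta_2)$ by at most $\log2$, and it is $O(\beta_1\beta_2)$ near the origin. Each choice below makes $(Nf,Ng,Nd)$ tend to $(\bar f,\bar g,1)$, so that $\Delta_j\to0$.

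In Network I, give $(\ca_v,\cb_v)$ the levels $(1,2)$ if $v\notin\mathcal C$, and $(3,0)$ if $v\in\mathcal C$. Since $\mathcal C$ is a cover, every arc goes to a higher level, except for the $\tau$ arcs $\ca_v\to\cb_v$ with $v\in\mathcal C$.

\emph{Case (a).} At level $r$, take Exponential type hazards with
$$\beta_1=\beta_2=s^{r+1},\qquad (k_0,k_1,k_2)=(1,\,M-1,\,M^3-1)/s^{r+1}.$$

\emph{Case (b).} Take $k_1=k_2=0$, $\beta_1=M/k_0$ and $\beta_2=M^3/k_0$, where $k_0$ solves $k_0\phi(\beta_1,\beta_2)=1$. A solution exists, since the left side tends to $M$ as $k_0\to0$ and to $0$ as $k_0\to\infty$. At level $r$, take both Weibull shapes equal to $s^{-r}$.

In both cases, Lemma \ref{scale} shows that $\pi^{(2)}_{ij}\to0$ on every upward arc. By Lemma \ref{order}, the upper limit of $\omega_{ij}$ is at most $M^{-3}$ on these arcs. It is at most $M^{-1}+M^{-3}$ on the other $\tau$ arcs, which have weight 1.

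\emph{Case (c).} If $v\notin\mathcal C$, give $\ca_{v,r}$ level $r$, and give $\cc_v$ and $\cb_v$ level 5. If $v\in\mathcal C$, give $\ca_{v,r}$ level $5+r$, give $\cc_v$ level 10, and give $\cb_v$ level 0. At level $r$, take Exponential type hazards with
$$k_0=1/(sM^{4r}),\qquad k_1=k_2=0,\qquad \beta_1=\bar f/k_0,\qquad\beta_2=\bar g/k_0 .$$
Then $\psi_k/\beta_k\to1$, and Lemmas \ref{order} and \ref{scale} give the following bounds on upper limits.
\begin{itemize}
\item Every arc of weight 1 goes upward. It has $\pi^{(2)}_{ij}\le4M^{-4}$, so $\omega_{ij}\le5M^{-2}$.
\item An arc of weight $M$ within a level has $\pi^{(2)}_{ij},\pi^{(1)}_{ji}\le4M^{-2}$, so $\omega_{ij}\le8M^{-4}$.
\item The remaining $\tau$ arcs are $\cc_v\to\cb_v$ with $v\in\mathcal C$. They have weight $M$ and $\pi^{(1)}_{ji}\le4M^{-2}$, so $\omega_{ij}\le M^{-2}+4M^{-4}$.
\end{itemize}

We have $\log(1-\omega)\ge-\omega-\omega^2$ for $\omega\le1/2$. So in all three cases we can fix $s$, and then $N_0$, such that $\tilde\ell\ge\ell_0-\tau/M-O(m/M^2)$ whenever $N\ge N_0$, with an absolute implied constant. We may also assume $\bar e\le4M^3/N_0$. The two error terms in (\ref{lower}) are then at most $L/N_0$ times a function of $M$. They are at most $m/M^2$ when $N_0$ is large.
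\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
For large $M$, Lemmas \ref{sound} and \ref{complete} give
$$\big|M(\ell_0-\hat\ell)-\tau\big|\le3\xi m .$$
The numbers $M$, $N_0$ and $C_0$ are constants. So the data can be listed, and $\ell_0$ can be computed to within $\xi/M$, in polynomial time. Put $c=\xi/(MC_0)$. A number within $cn$ of $\hat\ell$ then determines $\tau$ to within $5\xi m=\xi_0m$.
\end{proof}

\section{Local Maxima in Large Samples}

The tables of Section 3 are not typical samples from the model. We now let the data come from the correlated cause-specific model with Exponential type hazards, and fit the same model with all $5L$ parameters free. Write $b_{kj}=\sigma_{kj}^2\alpha_j^{(k)}$, so that $y_1=b_{1j}u$ and $y_2=b_{2j}v$ in (\ref{surv}). We make the following assumption on the monitoring times.
\begin{enumerate}
\item[(M)] Either $X_1=X_2$ has a density, or $(X_1,X_2)$ has a joint density. Also $\E\chi<\infty$, where $\chi=\max_k|\log X_k|$.
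\end{enumerate}

Under (M), the model is identifiable from the observations for every $L\ge1$. Indeed, the $p_{ij}$ are real analytic in $x$, so the law of an observation determines them on the whole diagonal. This gives the marginal cause-specific hazards $\mu_{kj}b_{kj}/(1+b_{kj}t)$, and hence $\mu_{kj}$ and $b_{kj}$. As in Ghosh et al.\ (2024), the remaining parameter is found at the origin, since $p_{jj}(t,t)/t^2\to b_{1j}b_{2j}(\kappa_{0j}+\mu_{1j}\mu_{2j})$. Thus the true value $\eta_0$ is the only zero of the Kullback--Leibler divergence
$$\K(\eta)=\E\sum_{i,j=0}^LD\big(p_{ij}(X;\eta_0),\,p_{ij}(X;\eta)\big).$$
Minimizing $\K$ is the same as maximizing the population log-likelihood.

\begin{theorem}\label{local}
Assume (M), and let $L\ge2$ and $0<\zeta<1/2$. There are disjoint compact sets $\N_\A$ of parameter values, one for each $\A\subseteq\{2,\dots,L\}$, and a true value $\eta_0$ in any prescribed one of them, with the following properties.
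\begin{enumerate}
\item Throughout $\N_\A$, we have $\rho_j>1-\zeta$ for $j\in\A$, and $\rho_j<\zeta$ for $j\in\{2,\dots,L\}\setminus\A$.
\item The minimum of $\K$ over $\N_\A$ is strictly smaller than its minimum over the boundary of $\N_\A$.
\item Almost surely, for all large $n$, the maximum of $\ell$ over each $\N_\A$ is attained only in its interior.
\end{enumerate}
In particular, $\ell$ eventually has at least $2^{L-1}$ local maxima, and $2^{L-1}-1$ of them stay bounded away from $\eta_0$.
\end{theorem}

We make causes $2,\dots,L$ rare, so that each interacts essentially with cause 1 alone. We also make the frailty variances large, so that the cell probabilities hardly vary with the monitoring times. In the limit, each rare cause has five parameters and five relevant cells. We show that two isolated parameter values, with very different correlations, give the same five cell probabilities. As in Jin et al.\ (2016), local maxima are then found by comparing an interior point of a region with its boundary.

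\subsection{A limiting model}

Let $B\ge1$. We say that a cause has intensity $\varepsilon$ and coordinates $z=(k_0,k_1,k_2,t_1,t_2)\in(0,\infty)^5$ if
$$\kappa_i=\varepsilon k_i/B,\qquad b_k=e^{Bt_k}.$$
For fixed $B$ and $\varepsilon$, these are smooth local coordinates, and $\rho^2=k_0^2/\{(k_0+k_1)(k_0+k_2)\}$. Monitoring at $(x_1,x_2)$ is equivalent to monitoring at $(1,1)$ after adding $(\log x_k)/B$ to $t_k$ for every cause. By (\ref{surv}), for $u,v\in[-\infty,\infty)$,
\begin{equation}\label{trop}
\big|\varepsilon^{-1}\log S(e^{Bu},e^{Bv})+\Lambda_z(u,v)\big|\le(k_0+k_1+k_2)(\log3)/B,
\end{equation}
where
$$\Lambda_z(u,v)=k_0\max\{0,u+t_1,v+t_2\}+k_1(u+t_1)_++k_2(v+t_2)_+ .$$
On the logarithmic scale, the limit is thus a shifted shock model of Marshall and Olkin (1967). Let $\nu_z$ be the sum of the images of the measures $k_0\,dr$, $k_1\,dr$ and $k_2\,dr$ on $(0,\infty)$ under the respective maps
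$$r\mapsto(r-t_1,r-t_2),\qquad r\mapsto(r-t_1,\infty),\qquad r\mapsto(\infty,r-t_2).$$
Then $\Lambda_z(u,v)=\nu_z\{(u',v'):u'\le u\text{ or }v'\le v\}$.

Cause 1 will have a fixed intensity $\delta\in(0,1]$ and coordinates $z_1$ near $z_1^0=(1,\lambda_1,\lambda_2,T,T)$. Write $\Gamma=\exp(-\delta\Lambda_{z_1^0})$. Each cause $j\ge2$ will have intensity $\varepsilon$ and coordinates $z_j$ in a fixed compact set. Fix $j\ge2$, and suppose that
$$B\to\infty,\qquad \varepsilon\to0,\qquad z_1\to z_1^0,\qquad z_j\to z,\qquad (\log x_k)/B\to0.$$
Then
\begin{equation}\label{five}
\varepsilon^{-1}(p_{jj},\,p_{j0},\,p_{j1},\,p_{0j},\,p_{1j})\to q(z),
\end{equation}
where the first three components of $q(z)$ are
$$\int_{u,v\le0}\Gamma(u,v)\,d\nu_z,\qquad\int_{u\le0<v}\Gamma(u,0)\,d\nu_z,\qquad\int_{u\le0}\{\Gamma(u,-\infty)-\Gamma(u,v\wedge0)\}\,d\nu_z .$$
The last two are obtained by interchanging the individuals. All five are positive.

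To see (\ref{five}), note that the other rare causes change these probabilities by $O(\varepsilon^2)$. By (\ref{trop}), $\varepsilon^{-1}$ times the law of $(\log U_j,\log V_j)/B$ converges vaguely to $\nu_z$ on $[-\infty,\infty]^2\setminus\{(\infty,\infty)\}$. On the same scale, the survival function of cause 1 converges uniformly to the continuous function $\Gamma$ on $[-\infty,0]^2$. Finally, the regions of integration are relatively compact, and $\nu_z$ gives no mass to their boundaries.

\begin{lemma}\label{fold}
One can choose $\lambda_1,\lambda_2,\delta,T$ and closed balls $\mathcal B_+,\mathcal B_-\subset(0,\infty)^5$ with the following properties. The map $q$ takes the same value $q^*$ at the two centres, and takes this value nowhere else in the balls. Moreover, $\rho>1-\zeta$ on $\mathcal B_+$ and $\rho<\zeta$ on $\mathcal B_-$.
\end{lemma}

\begin{proof}
Put $G(u,v)=\exp[-\delta\{\max(u,v)+\lambda_1u+\lambda_2v\}]$ and
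\begin{gather*}
I_1=\int_{u\le0}e^{-\delta(1+\lambda_1)u}d\nu_z,\qquad I_2=\int_{v\le0}e^{-\delta(1+\lambda_2)v}d\nu_z,\qquad I_3=\int_{u,v\le0}G(u,v)\,d\nu_z,\\
I_4=\int_{u\le0}G(u,v\wedge0)\,d\nu_z,\qquad I_5=\int_{v\le0}G(u\wedge0,v)\,d\nu_z .
\end{gather*}
Suppose $T>\max(t_1,t_2)$. Then $I_3$, $I_4$ and $I_1$ equal $q_1$, $q_1+q_2$ and $q_1+q_2+q_3$, up to positive factors free of $z$, and similarly for $I_5$ and $I_2$. So we may replace $q$ by its invertible linear image
$$\Phi_\delta(z)=\big(I_1,\ I_2,\ I_3,\ 2(I_1-I_4)/\delta,\ 2(I_2-I_5)/\delta\big).$$
This does not involve $T$, which can be chosen last. Where $t_1\ne t_2$, each $I_r$ is a sum of integrals of exponentials between limits among $0,t_1,t_2$, and so is analytic in $(\delta,z)$. Since $I_1=I_4$ and $I_2=I_5$ at $\delta=0$, the map $\Phi_\delta$ extends analytically to $\delta=0$.

The first three components of $\Phi_0$ are
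$$A_1=(k_0+k_1)t_1,\qquad A_2=(k_0+k_2)t_2,\qquad A_3=k_0\min(t_1,t_2),$$
and we use $(A_1,A_2,A_3,t_1,t_2)$ as coordinates. The fourth component is
$$2\int_{u\le0}\{((v\wedge0)-u)_++\lambda_2(v\wedge0)\}\,d\nu_z,$$
and the fifth is obtained by interchanging the individuals. Take $A_3=1$ and $t=(t_1,t_2)^\top$. Integration shows that the last two components form the vector $Q_+t$ if $t_1<t_2$, and $Q_-t$ if $t_1>t_2$, where
$$Q_+=\begin{pmatrix}A_1-1+\lambda_2&-2\lambda_2\\-1-\lambda_1&A_2\end{pmatrix},\qquad
Q_-=\begin{pmatrix}A_1&-1-\lambda_2\\-2\lambda_1&A_2-1+\lambda_1\end{pmatrix}.$$

For $a\ge8$ and $s>0$, consider the two points
$$z^+=\Big(\frac1s,\ \frac2{as},\ \frac1{(a-1)s},\ s,\ (a-1)s\Big),\qquad z^-=\Big(1,\ \frac1{a+1},\ a-1,\ 1+\frac1a,\ 1\Big).$$
Both have $(A_1,A_2,A_3)=(1+2/a,\,a,\,1)$. Their values of $\rho^2$ are $(a-1)/(a+2)$ and $(a+1)/\{a(a+2)\}$. Fix $a$ so large that $\rho>1-\zeta$ at $z^+$ and $\rho<\zeta$ at $z^-$. Let $t^\pm$ denote the last two coordinates of $z^\pm$. The equation $Q_+t^+=Q_-t^-$ holds if
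$$\lambda_1=\frac{(a^2-a-1)s-(a-1)}{s-1-2/a},\qquad \lambda_2=\frac{2s/a+1-(1+2/a)(1+1/a)}{(2a-3)s-1}.$$
As $s\to\infty$, these tend to the positive limits $a^2-a-1$ and $2/\{a(2a-3)\}$. Also $\det Q_-$ has a limit smaller than $\frac54(a^2-2)-2(a^2-a-1)<0$. Fix a large $s$, so that $\lambda_1,\lambda_2>0$ and $Q_-$ is invertible. The two matrices agree on $(1,1)^\top$. So the range of $Q_+$ contains the independent vectors $Q_-(1,1)^\top$ and $Q_-t^-$, and $Q_+$ is invertible too.

Thus $\Phi_0(z^+)=\Phi_0(z^-)$. The Jacobian at each point is block triangular, with the identity and $Q_\pm$ as diagonal blocks, and is therefore non-singular. For small $\delta>0$, the implicit function theorem gives $z^+_\delta$ near $z^+$ with $\Phi_\delta(z^+_\delta)=\Phi_\delta(z^-)$. The Jacobian of $\Phi_\delta$ is still non-singular at both points. Take small balls around $z^+_\delta$ and $z^-$, and take $T$ larger than all values of $t_1,t_2$ in these balls.
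\end{proof}

\subsection{Return to the Gamma frailty model}

\begin{proof}[Proof of Theorem \ref{local}]
Let $\mathcal B_1\subset(0,\infty)^5$ be a closed ball centred at $z_1^0$. Let $\N_\A$ be the set of parameter values with $z_1\in\mathcal B_1$, with $z_j\in\mathcal B_+$ for $j\in\A$, and with $z_j\in\mathcal B_-$ for the other $j\ge2$. Let $\eta_\A$ be the point given by the centres, and let $\eta_0$ be the prescribed one of these points. Property 1 holds. It remains to choose $B$ and $\varepsilon\le1$. Below, $C$ denotes constants free of $B$, $\varepsilon$ and $x$, and $\chi$ is evaluated at $x$.

\emph{Step 1: bounds on likelihood ratios.} The observation $(J_1,J_2)$ is a function of the $L$ independent latent pairs, each right censored at $(x_1,x_2)$. The density of one censored pair is $S(u,v)$ times one of
$$1,\qquad r_1,\qquad r_2,\qquad r_1r_2+\frac{\kappa_0b_1b_2}{(1+y_1+y_2)^2},\qquad\text{where}\quad r_k=\frac{\kappa_0b_k}{1+y_1+y_2}+\frac{\kappa_kb_k}{1+y_k}.$$
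Moving $z$ within a compact set multiplies each $\kappa_i$, each $b_k$ and each denominator by a factor between $e^{-CB}$ and $e^{CB}$. So the logarithms of the last three multipliers change by at most $CB$. For a rare cause, (\ref{trop}) shows that $|\log S|$ and the probability of an uncensored component are both at most $C\varepsilon(1+\chi/B)$. For cause 1, the same holds with $\delta$ in place of $\varepsilon$. Consequently,
\begin{align}
\Big|\log\frac{p_{ij}(x;\eta)}{p_{ij}(x;\eta_0)}\Big|&\le C(B+\chi)\qquad\text{for }\eta\in\N_\A,\label{env}\\
\sum_{i,j}D\big(p_{ij}(x;\eta_0),p_{ij}(x;\eta_\A)\big)&\le C\varepsilon(B+\chi).\label{dom}
\end{align}
For (\ref{dom}), we used that cause 1 has the same law under $\eta_0$ and $\eta_\A$, and that passing to a function of the data cannot increase the divergence. By (\ref{env}) and (M), $\K$ is finite and continuous on $\N_\A$.

\emph{Step 2: choice of $\varepsilon$.} Fix $B$, and let $\varepsilon\to0$ and $z_1\to z\ne z_1^0$. The four cells with indices in $\{0,1\}$ converge to those of the model with cause 1 alone, which is identifiable. By Fatou's lemma, $\liminf\K>0$. By compactness, we can therefore choose $\varepsilon=\varepsilon_B\le B^{-2}$ so that, for every $\A$,
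\begin{equation}\label{one}
\K(\eta)\ge\varepsilon\qquad\text{whenever }\eta\in\N_\A\text{ and }|z_1-z_1^0|\ge1/B .
\end{equation}
From now on, $\varepsilon=\varepsilon_B$ and $B\to\infty$.

\emph{Step 3: the boundary.} We claim that the minimum of $\K/\varepsilon$ over the boundary of $\N_\A$ has a positive lower limit. Otherwise, $\K/\varepsilon\to0$ along a sequence of boundary points. Then $z_1\to z_1^0$ by (\ref{one}). So, along a subsequence, some $z_j$ with $j\ge2$ converges to a boundary point $z$ of its ball. Keep only the five cells in (\ref{five}). Fatou's lemma and Lemma \ref{fold} give
$$\liminf\K/\varepsilon\ge\sum_{r=1}^5D\big(q_r^*,q_r(z)\big)>0,$$
which is a contradiction.

\emph{Step 4: the centre.} We claim that $\K(\eta_\A)/\varepsilon\to0$. Consider first any sequence of monitoring times with $\chi/B\to0$, and compare the cells under $\eta_0$ and $\eta_\A$.
\begin{itemize}
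\item The four cells with indices in $\{0,1\}$ have positive limits and differ by $O(\varepsilon)$. They contribute $O(\varepsilon^2)$ to the left side of (\ref{dom}).
\item For each $j\ge2$, the five cells in (\ref{five}) equal $\varepsilon\{q^*+o(1)\}$ under both parameter values. They contribute $o(\varepsilon)$.
\item A cell with two different rare causes has probability $O(\varepsilon^2)$. By (\ref{env}), it contributes $O(\varepsilon^2B)=o(\varepsilon)$.
\end{itemize}
Hence the contribution of $\{\chi\le\theta B\}$ to $\K(\eta_\A)/\varepsilon$ tends to zero as $B\to\infty$ and then $\theta\to0$. By (\ref{dom}), the contribution of $\{\chi>\theta B\}$ is at most $C(1+1/\theta)\,\E[\chi\,1\{\chi>\theta B\}]$. By (M), this tends to zero for each $\theta>0$. The claim follows.

Steps 3 and 4 give property 2 for large $B$. Fix such a $B$. The log-likelihood ratios are continuous on the compact set $\N_\A$ and have the integrable envelope (\ref{env}). By the uniform strong law (Jennrich, 1969), $\{\ell(\eta_0)-\ell(\eta)\}/n\to\K(\eta)$ uniformly on $\N_\A$, almost surely. So property 3 follows from property 2.
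\end{proof}

The probability that both individuals are censored tends to $\exp\{-\delta(1+\lambda_1+\lambda_2)T\}$ as $B\to\infty$. In Lemma \ref{fold}, $\delta$ may be taken arbitrarily small and $T$ arbitrarily large. This probability can therefore be placed near any value in $(0,1)$. Thus the example is available with $L=2$, a common Exponential monitoring time, and joint censoring near $0.1$ or $0.2$, as in the simulation design of Ghosh et al.\ (2024).

\section{The Hearing Loss Data}

Although $\hat\ell$ is hard to compute in general, a reported value can be checked against a simple bound. In any competing risks model, $p_{ij}(x)$ for $i,j\ge1$ is at most the probability $P_{ij}$ that the two individuals eventually fail from causes $i$ and $j$. These probabilities have sum at most 1, and all other likelihood factors are at most 1. Let $n_+$ be the number of pairs with two failures. Maximizing over the $P_{ij}$ gives, whatever the monitoring times,
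$$\hat\ell\le\sum_{i,j\ge1}n_{ij}\log(n_{ij}/n_+).$$

In Table 5.1 of Ghosh et al.\ (2024), the non-zero counts with $i,j\ge1$ are $435$, $53$, $28$, $7$, $7$, $2$ and $1$, so that $n_+=533$. The bound is $\hat\ell\le-371.3$, and every model has AIC above $742$. Their Table 5.5 reports an AIC of about $137$ for the correlated cause-specific model with Weibull type hazards. This value is impossible, and must be a misprint or a numerical error. The bound supports the caution that those authors expressed about that fit. Their other seven AIC values satisfy it.

\section{Concluding Remarks}

Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm computes the AIC of the cause-specific Gamma frailty models of Theorem \ref{hard} on all data sets, even with a small constant error per observation. Section 2.1 shows that, for Exponential type hazards, the coupling between causes disappears if the failure times are observed or if the frailty is common to all causes. Theorem \ref{local} shows that the consistency stated in Theorem 3.1 of Ghosh et al.\ (2024) cannot be extended to arbitrary local maximizers. Different initial values can lead to opposite conclusions about the frailty correlations, however large the sample.

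Both theorems describe unfavourable cases. The first concerns arbitrary tables and growing $L$, and it does not exclude fast consistent estimators when the model is correct. In the second, the frailty variances are large, and the spurious maxima lose very little likelihood per observation. We have not shown that they occur at the parameter values tried by Ghosh et al.\ (2024). It remains open whether spurious population maxima occur with moderate frailty variances, or in the shared cause-specific model.

\section{References}

\noindent
Alimonti, P., and Kann, V. (2000). Some APX-completeness results for cubic graphs. Theoretical Computer Science, 237, 123--134.\\
Chleb\'{\i}k, M., and Chleb\'{\i}kov\'a, J. (2006). Complexity of approximating bounded variants of optimization problems. Theoretical Computer Science, 354, 320--338.\\
Ghosh, B., Dewanji, A., and Das, S. (2024). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.\\
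Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67, 415--426.\\
Grigorescu, E., Juba, B., Wimmer, K., and Xie, N. (2022). Hardness of maximum likelihood learning of DPPs. Proceedings of the 35th Conference on Learning Theory. arXiv:2205.12377.\\
Hens, N., Wienke, A., Aerts, M., and Molenberghs, G. (2009). The correlated and shared gamma frailty model for bivariate current status data: an illustration for cross-sectional serological data. Statistics in Medicine, 28, 2785--2800.\\
Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. The Annals of Mathematical Statistics, 40, 633--643.\\
Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. Advances in Neural Information Processing Systems, 29. arXiv:1609.00978.\\
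Karp, R. M. (1972). Reducibility among combinatorial problems. In Complexity of Computer Computations, 85--103. New York: Plenum.\\
Lehmann, E. L. (1966). Some concepts of dependence. The Annals of Mathematical Statistics, 37, 1137--1153.\\
Marshall, A. W., and Olkin, I. (1967). A multivariate exponential distribution. Journal of the American Statistical Association, 62, 30--44.\\
Prentice, R. L., Kalbfleisch, J. D., Peterson, A. V., Flournoy, N., Farewell, V. T., and Breslow, N. E. (1978). The analysis of failure times in the presence of competing risks. Biometrics, 34, 541--554.\\
Roch, S. (2006). A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. IEEE/ACM Transactions on Computational Biology and Bioinformatics, 3, 92--94.\\
Tosh, C., and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. Journal of Machine Learning Research, 18(175), 1--11.\\
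Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5, 145--159.

\end{document}
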